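# The Exact Cost of Blocking in LTL-Constrained Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Voloshin, Le, Chaudhuri and Yue seek a stationary policy that satisfies a linear temporal logic (LTL) task with maximal probability and, subject to that, minimizes transient cost plus $\lambda$ times average cost. Their method searches all subsets of the $k$ accepting maximal end components, and they conjecture that polynomial time suffices. We refute this conjecture unless P = NP, and determine how closely the optimum can be approached. Let $D$ be the largest cost diameter of a component, and let $\Lambda$ be $\lambda$ times the spread of the components' optimal average costs. For every $k\ge2$ and every ratio $\Lambda/D$, the threshold for additive approximation in polynomial time is exactly

$$\Gamma_k=D\left(1-\Big(1+\frac{\Lambda}{(k-1)D}\Big)^{-(k-1)}\right),$$

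which increases to $D(1-e^{-\Lambda/D})$ as $k$ grows. The same quantity is the worst-case error of the exhaustive search, which is therefore not exact. It is also the most that a policy can save by using finite memory.

## 1 Introduction

LTL-constrained policy optimization [1] separates what an agent must do from what it pays. A formula describes the task, and a cost ranks the policies that are most likely to accomplish it. The cost has a transient part, paid before the agent settles into its long-run behavior, and an average part, paid afterwards.

A successful run settles in an accepting maximal end component (AMEC) of the product MDP. The algorithm of [1] plans inside each AMEC and then solves a stochastic shortest path (SSP) problem to reach one. Its authors identify an obstacle that they call *blocking*: once an AMEC is a destination, no run can cross it on the way to a cheaper one. Their remedy solves an SSP problem for every subset of AMECs. They conjecture that the end-component quotient can make this step polynomial, and leave the question open [1, Appendix D.2, last remark].

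We show that blocking is an inherent obstacle, and we measure it exactly. Our lower bounds hold when the dynamics are known and every policy satisfies the task. Neither more samples nor a looser tolerance on the satisfaction probability can avoid them.

We make three contributions:

1. We give an algorithm that solves $k+1$ SSP problems and has additive error $\Gamma_k$. We prove that error $(1-\epsilon)\Gamma_k$ is NP-hard for each fixed $k\ge2$. The multiplicative threshold is $c_{\max}/c_{\min}$.
2. We show that searching all $2^k$ subsets has the same worst-case error, so the cost guarantee of [1, Theorem 5.1] fails as stated. On instances where that search is exact, its base 2 is optimal under the Strong Exponential Time Hypothesis (SETH).
3. We show that $\Gamma_k$ is the worst-case gap between stationary and finite-memory policies. One bit of memory closes the gap and makes planning polynomial.

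## 2 Motivating Examples

**Example 1 (Two Doors).** There are three accepting states $s^+,s^-,z$, and $\lambda=100$. The run starts at $s^+$ or $s^-$ with equal probability. In either state, *wait* costs 2 and switches to the other with probability $1/100$. At $s^+$, *leave* costs 1 and leads to the sink $z$, whose loop costs 1. The AMECs are $\{s^+,s^-\}$ and $\{z\}$.

Settling in $\{s^+,s^-\}$ costs 200. Going to $z$ and settling there costs 101 from $s^+$ and 301 from $s^-$. An agent with memory leaves if it starts at $s^+$ and otherwise waits forever, paying 150.5 on average.

A stationary agent cannot do this. If it ever leaves from $s^+$, then both states are transient and it pays at least 201. Its optimum is therefore 200. Collapsing the AMEC to one state hides this conflict.

**Example 2 (Settling in Part of a Component).** Add a loop of cost 2 at $s^-$. The AMECs have the same states as before, but a stationary policy can now leave at $s^+$ and loop at $s^-$, paying 150.5. A search over subsets of AMECs still returns 200.

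The proof of [1, Theorem 5.1] argues that a recurrent class can be enlarged to its whole AMEC at no loss. Example 2 shows why that step fails: the enlarged class captures runs that were bound for a cheaper AMEC.

## 3 Background and Problem Formulation

### 3.1 Product MDPs and End Components

The input is a finite product MDP $\mathcal X=(\mathcal S,\mathcal A,P,\mathcal C,d_0,\mathcal S^*)$ with rational data. A run $\tau$ satisfies the task, written $\tau\models\varphi$, if it visits $\mathcal S^*$ infinitely often.

An *end component* (EC) is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. An *AMEC* is a maximal EC that meets $\mathcal S^*$. The AMECs $A_1,\dots,A_k$ are disjoint and computable in polynomial time [2].

Costs lie in $[c_{\min},c_{\max}]$ with $c_{\min}>0$, and $R=c_{\max}/c_{\min}$. Actions that belong to no EC, such as automaton jumps, may instead cost zero.

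**Definition 3.1 (Prices and diameter).** Let $g_i$ be the least average cost, or *gain*, achievable inside $A_i$. The *price* of $A_i$ is $G_i=\lambda g_i$, and $\Lambda=\max_iG_i-\min_iG_i$. The *diameter* $D$ is the maximum, over $i$ and $s,s'\in A_i$, of the least expected cost of reaching $s'$ from $s$ using the actions of $A_i$.

Define $\Gamma_k$ as in the abstract, with $\Gamma_k=0$ if $k\le1$ or $D=0$. For example, $\Gamma_2=D\Lambda/(D+\Lambda)$.

### 3.2 Problem Formulation

Let $\Pi$ be the set of stationary randomized policies, and let $\Pi_{\max}$ contain those that maximize $\mathbb P[\pi\models\varphi]$. For $\pi\in\Pi$, let $\kappa$ be the first time the run is in a recurrent state of the chain $P_\pi$. The objective of [1] is

$$V_\pi=\mathbb E\Big[\Big(\sum_{t<\kappa}\mathcal C(s_t,a_t)+\lambda\lim_{T\to\infty}\frac1T\sum_{t<T}\mathcal C(s_t,a_t)\Big)\mathbf 1_{\tau\models\varphi}\Big],\qquad V^*=\inf_{\pi\in\Pi_{\max}}V_\pi,$$

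where $s_0\sim d_0$. We end the transient sum before step $\kappa$, as in the worked example and Bellman operator of [1]. Including that step changes values by at most $c_{\max}$ and affects none of our lower bounds.

For a finite-memory policy, $V_\pi$ is defined in the same way, using the chain on state–memory pairs.

**Problem 1 (Planning).** Given $\mathcal X$, $\lambda$ and $\epsilon_V$, find $\pi\in\Pi_{\max}$ with $V_\pi\le V^*+\epsilon_V$.

A planner can simulate a generative model, so hardness of planning also applies to the learning problem of [1].

## 4 Approach

### 4.1 High-Level Intuition

**Upper bound.** We first let the agent decide separately at each state whether to settle. We then round this solution to one decision per AMEC. Suppose the best state of an AMEC saves $r$ by moving on, while another state prefers to settle. Making the AMEC a destination loses at most $r$, once. Making it transient loses at most $D-r$ each time the agent wanted to settle there.

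The second loss can recur. However, each occurrence lowers the relaxed value by $r$, and prices span only $\Lambda$. Balancing these effects gives $\Gamma_k$.

**Lower bound.** We use one copy of the two-door component for each vertex of a graph. Traffic through the $+$ doors forces the recurrent copies to form an independent set. Traffic through the $-$ doors forces that set to be large. Stacking $k-1$ such levels at equally spaced prices matches the upper bound.

### 4.2 Additional Definitions

Let $p^*$ be the maximal satisfaction probability. If $p^*=0$, every policy is optimal. Otherwise, Lemma B.1 reduces the problem to one in which the task can be satisfied almost surely from every state. The reduction preserves the AMECs, their prices and $D$, and divides all values by $p^*$. Sections 4.2 and 4.3 assume that it has been applied.

**Definition 4.1 (Destinations).** For $\omega\subseteq[k]$, let $U(\omega)$ be the least expected cost of reaching $\bigcup_{i\in\omega}A_i$ almost surely and paying the price of the first such AMEC entered. It is infinite if no policy does so.

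With exact dynamics, the subset search of [1] computes $\min_\omega U(\omega)$.

**Definition 4.2 (Relaxation and regret).** At every $s\in A_i$, add an action *commit* that costs $G_i$ and ends the run. Let $W(s)$ be the optimal value of this SSP problem, and let $W^*=\mathbb E_{s\sim d_0}W(s)$. The *regret* of $A_i$ is

$$r_i=G_i-\min_{s\in A_i}W(s)\ \ge 0 .$$

**Proposition 4.3 (One bit suffices).** The infimum of $V_\pi$ over probability-optimal finite-memory policies is $W^*$. In particular, $W^*\le V^*$. For any $\zeta>0$, such a policy with one bit of memory and value at most $W^*+\zeta$ can be computed in polynomial time.

### 4.3 Main Algorithm: Regret Sweep

> **Algorithm 1** (`RegretSweep`, with tolerance $\zeta>0$)
>
> 1. Compute the AMECs and their prices.
> 2. Solve the relaxation and compute $r_1,\dots,r_k$.
> 3. For each $\theta\in\{r_1,\dots,r_k\}$, compute $U(\omega_\theta)$, where $\omega_\theta=\{i:r_i\le\theta\}$.
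> 4. Choose the best $\omega_\theta$. In each of its AMECs, use a policy with full support on that AMEC's actions whose gain $g$ satisfies $\lambda g\le G_i+\zeta$. Elsewhere, use the optimal SSP policy.

**Proposition 4.4 (Rounding).** Some regret is zero, and each $\omega_\theta$ can be reached almost surely from every state. There are numbers $\nu_i\ge0$, with $\nu_i=0$ unless $0<r_i\le D$, such that

$$U(\omega_\theta)-W^*\le\theta+\sum_{i:\,r_i>\theta}\nu_i(D-r_i)\qquad\text{for all }\theta\ge0, \tag{1}$$

$$U([k])-W^*\le\Lambda-\sum_i\nu_ir_i. \tag{2}$$

Moreover, $U([k])\le RW^*$.

### 4.4 Hard Instances

Fix an integer $m\ge1$ and rationals $x>0$ and $R>1$. Take a hypergraph $H=([n],E)$ with $n\ge2$, at least one edge and no empty edge, and an integer $1\le b\le n$. A set of vertices is *independent* if it contains no edge. Put

$$Q=n^2|E|+m+x,\qquad D=n^2\lceil 3RQ/x+nR\rceil,\qquad \Lambda=xD,$$

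$$\lambda=\frac{\Lambda}{R-1},\qquad c_j=1+\frac{(R-1)j}{m},\qquad \mu=1-\Big(1+\frac xm\Big)^{-m}.$$

The MDP has a sink $h_0$ with a loop of cost 1, and levels $j=1,\dots,m$. Level $j$ contains a hub $h_j$, a search state $u_j$, a state $e_j$ for each edge $e$, and a *gate* $\{v_j^+,v_j^-\}$ for each vertex $v$. Every action at level $j$ costs $c_j$. In the following table, any unlisted probability is a self-loop.

| State | Action | Transition |
|---|---|---|
| $h_j$ | only action | to each $e_j$ w.p. $n^2/Q$; to $h_{j-1}$ w.p. $m/Q$; to $u_j$ w.p. $x/Q$ |
| $e_j$ | pick $v\in e$ | to $v_j^+$ |
| $u_j$ | only action | to each of $h_j,1_j^-,\dots,n_j^-$ w.p. $c_j/(bD)$ |
| $v_j^+$ | leave | to $h_j$ |
| $v_j^-$ | leave | to $u_j$ |
| $v_j^\pm$ | wait | to $v_j^\mp$ w.p. $c_j/D$ |

This is the *split* instance. The *merged* instance also has, at each gate state $s$, an action $\mathrm{move}(s')$ for every other gate state $s'$ of the same level. This action leads to $s'$ with probability $c_j/D$, and to each gate state of that level other than $s,s'$ with probability $c_j/(2n^3D)$. Otherwise it stays at $s$.

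The run starts at $h_m$. The sink and the gate states carry the label $\mathsf{acc}$, and $\varphi=GF\,\mathsf{acc}$. The usual automaton for $\varphi$ stores only the last label, so the reachable product is the MDP itself.

**Proposition 4.5 (Structure).** The following hold for both instances.

(a) Every policy satisfies $\varphi$ almost surely.

(b) The diameter and price spread equal the numbers $D$ and $\Lambda$ above. The split instance has $mn+1$ AMECs and satisfies $V^*=\min_\omega U(\omega)$. The merged instance has $k=m+1$ AMECs, so that $\Gamma_k=\mu D$.

(c) Under any $\pi\in\Pi$, the recurrent states of level $j$ are exactly the gates of some vertex set $I_j(\pi)$.

(d) The size of the MDP, $\lambda$, the reciprocal of the least positive transition probability, and the transient cost of every deterministic stationary policy are polynomially bounded in the size of $H$.

**Proposition 4.6 (Completeness).** For $b\le q\le n$, let

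$$y(q)=\lambda R-\Big(1-\frac b{q+1}-\frac1{n^2}\Big)\mu D .$$

In both instances $W^*\le y(n)$. If $H$ has an independent set of size $q$, then $V^*\le y(q)$.

**Proposition 4.7 (Soundness).** In both instances, if $\pi\in\Pi$ and no $I_j(\pi)$ is an independent set of size at least $b$, then $V_\pi\ge\lambda R-2\Lambda/n^2$.

## 5 End-To-End Guarantees

**Theorem 5.1 (Approximation Threshold).**

(i) On every product MDP, Algorithm 1 runs in time polynomial in the input size and $\log(1/\zeta)$. It returns $\pi\in\Pi_{\max}$ with $V_\pi\le V^*+\Gamma_k+\zeta$.

(ii) Fix $k\ge2$ and rationals $x>0$, $R>1$ and $\epsilon\in(0,1)$. Consider product MDPs with $k$ AMECs, $\Lambda/D=x$ and costs in $[1,R]$, in which every policy satisfies $\varphi$ almost surely. Given such an MDP and a number $y$, it is NP-hard to distinguish

$$V^*\le y\qquad\text{from}\qquad V^*>y+(1-\epsilon)\Gamma_k .$$

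A given policy can be evaluated in polynomial time. Hence a polynomial-time planner with error $(1-\epsilon)\Gamma_k$ would imply P = NP, and a randomized one would imply RP = NP. By Proposition 4.5(d), this remains true if the running time may also be polynomial in $\lambda$ and in the best valid values of the parameters $1/\beta$ and $\bar V$ of [1].

**Corollary 5.2 (Approximation Ratio).** Algorithm 1 achieves $V_\pi\le RV^*+\zeta$. For fixed $R>1$ and $0<\epsilon<R-1$, approximating $V^*$ within a factor $R-\epsilon$ is NP-hard, even with two AMECs.

The next result needs no complexity assumption.

**Theorem 5.3 (Subset Search and Memory).** Each of the following gaps is at most $\Gamma_k$. For every fixed $k,x,R,\epsilon$ as in Theorem 5.1(ii), each exceeds $(1-\epsilon)\Gamma_k$ on some instance.

(i) The gap between $V^*$ and the best policy in $\Pi_{\max}$ whose accepting recurrent classes are whole AMECs.

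(ii) The gap between $V^*$ and the best probability-optimal finite-memory policy.

The conjecture of [1] also fails if one asks only for the quantity that their subroutine computes.

**Theorem 5.4 (Cost of the Subset Search).** Both statements below hold for MDPs whose AMECs have at most two states and for which $V^*=\min_\omega U(\omega)$.

(i) For fixed $\Lambda/D>0$ and $\epsilon\in(0,1)$, it is NP-hard to find $\omega$ with $U(\omega)\le V^*+(1-\epsilon)D(1-e^{-\Lambda/D})$.

(ii) Under SETH, for every $\epsilon>0$, no deterministic algorithm finds $\omega$ with $U(\omega)\le V^*+c_{\min}$ in time $2^{(1-\epsilon)k}\,\mathrm{poly}(|\mathcal X|,\lambda)$.

Proofs are in Appendix B.

## 6 Related Work

**LTL with costs.** The objective, the blocking phenomenon and the conjecture come from [1], as does the plan of combining an SSP policy with full-support policies inside AMECs. Ding et al. [8] and Svoreňová et al. [9] optimize long-run cost only, so travel inside a component is free. Guo and Zavlanos [10] combine prefix and suffix costs using linear programs. Their prefix ends on entry to any AMEC, so the choice of which AMECs to cross does not arise. We know of no earlier hardness result or polynomial-time approximation guarantee for the objective of [1].

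**Memory and conditioning.** A memory bit that switches from a transient phase to a recurrent one is a known device for mean-payoff objectives [11], also used with LTL constraints [12]. Proposition 4.3 adapts it to this objective. Lemma B.1 is Doob's $h$-transform, which has been used for lexicographic reachability in [13]. Our contribution is the rounding analysis and the construction that matches it.

**Hardness for restricted policies.** Savas et al. [14] prove NP-completeness for deterministic stationary policies with discounted costs and reachability constraints. Our lower bounds allow randomization. Gan and Mandal [15] prove hardness of approximation for stationary policies under constraints on subprocesses, whereas every policy is feasible in our instances.

Ciocan and Mišić [16] reduce vertex cover to stopping problems in which many states share one decision. In assortment optimization, Aouad et al. [17] pair nested candidate sets with hardness from independent set. Our arguments have the same outline as these two. The regret ordering, the multilevel construction and the threshold $\Gamma_k$ are specific to the present problem.

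## 7 Discussion

For stationary policies, an arbitrary accuracy $\epsilon_V$ cannot be guaranteed in polynomial time unless P = NP. The worst-case limit is $\Gamma_k$, and $k$ nested sets of destinations reach it. Since $\Gamma_k\le\min(D,\Lambda)$, the loss is small when AMECs are cheap to cross or have similar prices. When it is large, the practical remedy is to let the policy record whether it has settled.

Our upper bound assumes known dynamics and measures value from the initial distribution. We have not analyzed the sampling error of Algorithm 1 under a generative model.

## Appendix A: Notation and Overview

| Symbol | Meaning |
|---|---|
| $V^*$ | optimum over stationary policies |
| $U(\omega)$ | optimum when the destinations are the AMECs in $\omega$ |
| $W^*$ | optimum of the relaxation |
| $G_i,\ r_i$ | price and regret of $A_i$ |
| $\Lambda_j=j\Lambda/m$ | price at level $j$ of a hard instance, minus $\lambda$ |

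We use the following published results.

**(F1) Acceptance [2].** Maximal acceptance probabilities are computable in polynomial time. They satisfy $p(s)=\max_a\sum_{s'}P(s,a,s')p(s')$, and one stationary policy attains them at all states. Under any policy, the state–action pairs used infinitely often almost surely form an EC.

**(F2) Shortest paths [4].** Consider a finite SSP problem with nonnegative costs. Suppose termination is achievable almost surely from every state, and every action in a nonterminal EC has positive cost. Then the optimal values over all policies are finite and satisfy Bellman's equation. They are attained by a deterministic stationary policy that terminates almost surely from every state. Linear programming finds the values and the policy in polynomial time.

**(F3) Gain [3].** The gain $g_i$ is the minimum expected cost over invariant state–action distributions on $A_i$. This is a linear program.

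**(F4) Independent set [5, 6].** Fix $\eta\in(0,1)$. Given a graph and an integer $b$, it is NP-hard to distinguish independence number at least $b/\eta$ from independence number less than $b$.

**(F5) Hitting set [7].** Under SETH, for every $\epsilon>0$ there is a $d$ such that Hitting Set, with $n$ elements and sets of size at most $d$, cannot be solved in time $O(2^{(1-\epsilon)n})$.

Section B.1 derives the main results from the propositions of Section 4. Sections B.2–B.4 prove the conditioning lemma and those propositions.

## Appendix B: Analysis: Statements with Proof

### B.1 Main Guarantees

**Proof of Theorem 5.1(i).** By Lemma B.1, we may assume that acceptance is achievable almost surely from every state. Undoing the reduction multiplies the error by $p^*\le1$.

By (F2), Lemma B.2 and Proposition 4.4, the algorithm runs in polynomial time. Its output has exactly the chosen AMECs as recurrent classes. It is therefore accepted almost surely and has value at most $\min_\theta U(\omega_\theta)+\zeta$. Since $W^*\le V^*$, it suffices to prove

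$$\min_\theta U(\omega_\theta)\le W^*+\Gamma_k. \tag{3}$$

If $k=1$ or $D=0$, then every $\nu_i$ is zero, and (1) with $\theta=0$ gives (3).

Otherwise $\Gamma_k<D$. Suppose (3) fails, and choose $\gamma\in(\Gamma_k,D)$ such that $U(\omega_\theta)-W^*>\gamma$ for every candidate $\theta$. Taking $\theta=\max_ir_i$ in (1) shows that some regret exceeds $\gamma$. The distinct regrets below $\gamma$ can thus be listed as

$$0=\theta_0<\dots<\theta_{\ell-1},\qquad 1\le\ell\le k-1 .$$

Set $\theta_\ell=\gamma$ and $D_j=D-\theta_j>0$. For $j<\ell$, define the weight

$$w_j=\frac D{D_{j+1}}-\frac D{D_j}>0 .$$

Consider $i$ with $\nu_i>0$, and put $t=\min(r_i,\gamma)$. The weights telescope, giving

$$(D-r_i)\sum_{j<\ell:\ \theta_j<r_i}w_j=(D-r_i)\frac{t}{D-t}\le r_i .$$

Multiply (1) at $\theta_j$ by $w_j$ and sum over $j<\ell$. Since $[k]$ is one of the candidates, (2) then gives

$$\sum_{j<\ell}w_j(\gamma-\theta_j)\le\sum_i\nu_ir_i\le\Lambda-\gamma .$$

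We have $\gamma-\theta_j=D_j-D_\ell$ and $D_\ell\sum_jw_j=\gamma$. The left side therefore equals $D\sum_{j<\ell}(D_j/D_{j+1}-1)-\gamma$, so

$$\sum_{j<\ell}\frac{D_j}{D_{j+1}}\le\ell+\frac\Lambda D .$$

By the AM–GM inequality,

$$\frac D{D-\gamma}=\prod_{j<\ell}\frac{D_j}{D_{j+1}}\le\Big(1+\frac\Lambda{\ell D}\Big)^\ell\le\Big(1+\frac{\Lambda}{(k-1)D}\Big)^{k-1}.$$

This rearranges to $\gamma\le\Gamma_k$, a contradiction. ∎

**Proof of Theorem 5.1(ii).** Take an instance $(H,b)$ of (F4) with $\eta=\epsilon/2$. We may assume that $n$ exceeds any fixed constant, that $E\neq\emptyset$, and that $1\le b\le n$. Build the merged instance with $m=k-1$. It has the required form by Proposition 4.5, and $\Gamma_k=\mu D$.

If $H$ has an independent set of size at least $b/\eta$, Proposition 4.6 gives

$$V^*\le y:=\lambda R-(1-\eta-n^{-2})\Gamma_k. \tag{4}$$

If $H$ has no independent set of size $b$, Proposition 4.7 gives

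$$V^*\ge\lambda R-\frac{2\Lambda}{n^2}=\lambda R-\frac{2x}{\mu n^2}\Gamma_k. \tag{5}$$

Since $x$ and $\mu$ are constants, the two bounds differ by more than $(1-\epsilon)\Gamma_k$ for large $n$. ∎

**Proof of Corollary 5.2.** The upper bound follows from $U([k])\le RW^*\le RV^*$.

For the lower bound take $m=1$, so that $\Gamma_2=\lambda(R-1)/(1+x)$. The ratio of the bounds in (5) and (4) is

$$\frac{R-2(R-1)/n^2}{R-(1-\eta-n^{-2})(R-1)/(1+x)} .$$

This exceeds $R-\epsilon$ when the constants $x$ and $\eta$ are small and $n$ is large. ∎

**Proof of Theorem 5.3.** Both upper bounds follow from (3), Proposition 4.3 and Lemma B.1. For the lower bounds, use merged instances with $m=k-1$ and let $n\to\infty$.

(i) Let $H$ have the single edge $\{1,2\}$, and let $b=1$. There is an independent set of size $n-1$, so

$$V^*\le y(n-1)=\lambda R-(1-o(1))\Gamma_k .$$

If the recurrent classes of $\pi$ are whole AMECs, then each $I_j(\pi)$ is $\emptyset$ or $[n]$. Neither is an independent set of size at least 1. Proposition 4.7 gives $V_\pi\ge\lambda R-o(1)\Gamma_k$.

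(ii) Let $H$ be the complete graph, and let $b=2$. Proposition 4.7 gives $V^*\ge\lambda R-o(1)\Gamma_k$, while $W^*\le y(n)=\lambda R-(1-o(1))\Gamma_k$. Apply Proposition 4.3. ∎

**Proof of Theorem 5.4.** We use split instances. In these, any $U(\omega)$ can be evaluated in polynomial time.

(i) Choose a constant $m$ with $\mu\ge(1-\epsilon/2)(1-e^{-x})$. Propositions 4.6 and 4.7 apply to split instances. The argument for Theorem 5.1(ii) therefore gives an NP-hard gap larger than $(1-\epsilon/2)\mu D\ge(1-\epsilon)D(1-e^{-x})$.

(ii) Take $m=x=1$ and $R=2$, so that $k=n+1$, $\mu=1/2$ and $\Lambda=D$. A hypergraph has a hitting set of size $n-b$ exactly when it has an independent set of size $b$. If it does, then

$$V^*\le y(b)\le\lambda R-\Big(\frac1{n+1}-\frac1{n^2}\Big)\frac D2 .$$

If it does not, then $V^*\ge\lambda R-2D/n^2$. Since $D\ge n^3$, these bounds differ by more than $c_{\min}=1$ for large $n$.

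For edges of size at most a constant $d$, both $|\mathcal X|$ and $\lambda$ are polynomial in $n$. The supposed algorithm would thus solve Hitting Set in time $O(2^{(1-\epsilon/2)n})$ for every $d$, contradicting (F5). ∎

### B.2 Conditioning and the Relaxation

Let $p(s)$ be the maximal acceptance probability from $s$, and suppose $p^*>0$. Form $\bar{\mathcal X}$ by keeping the states with $p(s)>0$ and the actions with $\sum_{s'}P(s,a,s')p(s')=p(s)$. Keep the costs, and set

$$\bar P(s,a,s')=P(s,a,s')\frac{p(s')}{p(s)},\qquad \bar d_0(s)=\frac{d_0(s)p(s)}{p^*}.$$

**Lemma B.1 (Conditioning).**

(a) Every EC of $\bar{\mathcal X}$ is an EC of $\mathcal X$ with the same transition probabilities. The two MDPs have the same AMECs.

(b) Let $\pi$ be a stationary or finite-memory policy of $\bar{\mathcal X}$, extended arbitrarily to $\mathcal X$. Then $\mathbb P[\pi\models\varphi]=p^*\,\bar{\mathbb P}[\pi\models\varphi]$ and $V_\pi=p^*\bar V_\pi$.

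(c) Every probability-optimal policy of $\mathcal X$ almost surely uses only retained actions while $p(s_t)>0$. In $\bar{\mathcal X}$, acceptance is achievable almost surely from every state.

*Proof.* (a) In an EC of $\bar{\mathcal X}$, take a state $s$ that maximizes $p$, and any action of the EC at $s$. Each successor in $\mathcal X$ either lies in the EC or has $p=0$. The mean of $p$ over these successors is $p(s)$, so all of them lie in the EC and have value $p(s)$. By strong connectivity, $p$ is constant on the EC, and $\bar P=P$ there. Conversely, $p=1$ on every accepting EC of $\mathcal X$, so such an EC is retained unchanged.

(b) A state with $p>0$ is recurrent in one chain exactly when it is recurrent in the other. One direction follows from (a). For the other, the set $\{p=0\}$ is closed, so a recurrent class that meets $\{p>0\}$ lies inside it. The same reasoning applies to state–memory pairs.

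By telescoping, a finite history that stays in $\{p>0\}$ and ends at $s$ has $\bar{\mathbb P}$-probability equal to $p(s)/p^*$ times its $\mathbb P$-probability. Almost every accepted run enters an accepting recurrent class, where $p=1$ and $\bar P=P$. Hence $\mathbb P=p^*\bar{\mathbb P}$ on accepted runs, which gives both identities.

(c) Under any policy, $p(s_t)$ is a supermartingale, and $\mathbb P[\pi\models\varphi]\le\mathbb E\,p(s_t)$ for every $t$. Using a discarded action with positive probability makes this expectation smaller than $p^*$ for some $t$. This proves the first claim. For the second, apply the first claim and (b) to an optimal stationary policy, with $d_0$ concentrated at any retained state. ∎

**Lemma B.2 (Settling).** For each $A_i$ and $\zeta>0$, one can compute in polynomial time a stationary policy with full support on the actions of $A_i$, under which $A_i$ is one recurrent class whose gain $g$ satisfies $\lambda g\le G_i+\zeta$.

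*Proof.* Let $\xi^*$ be an optimal distribution in (F3). Let $\xi^{\rm u}$ be the invariant state–action distribution of the uniform policy on $A_i$. For $t=\zeta/(\zeta+\lambda c_{\max})$, the distribution $\xi=(1-t)\xi^*+t\xi^{\rm u}$ is invariant and has full support. The policy $\pi(a\mid s)\propto\xi(s,a)$ is irreducible on $A_i$ and has invariant distribution $\xi$. Its gain is at most $g_i+tc_{\max}$. ∎

**Proof of Proposition 4.3.** Let $\pi$ be a finite-memory policy that is accepted almost surely. Each reachable recurrent class projects to an accepting EC inside some $A_i$. Its invariant distribution projects to one that is feasible in (F3), so its gain is at least $g_i$. Following $\pi$ and committing at time $\kappa$ therefore costs at most $V_\pi$ in the relaxation. Hence $W^*\le V_\pi$.

Conversely, follow an optimal policy of the relaxation given by (F2). On arriving at a state of $A_i$ where it commits, set a bit and use the policy of Lemma B.2 forever. The run is transient exactly until the bit is set, so its value is at most $W^*+\zeta$. ∎

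### B.3 `RegretSweep` Proofs

**Proof of Proposition 4.4.** Let $\sigma$ be an optimal policy of the relaxation given by (F2), and let $s_i^\circ$ minimize $W$ on $A_i$. Define a Markov chain $z_0\sim d_0,z_1,\dots$, called the *tour*, by the following rules at a state $z$.

- If $\sigma(z)$ is an ordinary action, take it and charge its cost.
- If $\sigma$ commits at $z\in A_i$ and $r_i>0$, go to $s_i^\circ$ and charge $r_i$. Call this step a *detour in $A_i$*.
- If $\sigma$ commits at $z\in A_i$ and $r_i=0$, end the tour.

In the first two cases, $W(z)$ equals the charge plus the expected value of $W$ at the next state. For an ordinary action this is Bellman's equation. For a detour it holds because $W(z)=G_i=r_i+W(s_i^\circ)$.

Since $W\ge0$, the total expected charge is finite. The expected number $\nu_i$ of detours in $A_i$ is therefore finite. As $\sigma$ commits almost surely from every state, the tour ends almost surely from every starting state. In particular, some regret is zero.

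Let $T$ be a stopping time no later than the end of the tour. Let $O(T)$ be the expected cost of ordinary actions before $T$. Let $\nu_i(T)\le\nu_i$ be the expected number of detours in $A_i$ before $T$. Apply optional stopping at $T\wedge t$ and let $t\to\infty$, using monotone convergence for the charges and bounded convergence for $W$. This gives

$$W^*=O(T)+\sum_i\nu_i(T)\,r_i+\mathbb E\,W(z_T). \tag{6}$$

A detour from $z$ can be carried out in the MDP without leaving $A_i$, at expected cost at most $D$. Optimality of $W$ then gives $G_i=W(z)\le D+W(s_i^\circ)$. Thus $r_i\le D$ whenever $\nu_i>0$. Carrying out all detours in this way turns the tour into a history-dependent policy. It reaches $\omega_0\subseteq\omega_\theta$ almost surely from every state.

*Proof of (1).* Let $T$ be the first time the tour is in an AMEC of $\omega_\theta$. Detours stay inside one AMEC, so this is also the first entry of the corresponding MDP run. All earlier detours have $r_i>\theta$, and the price paid at $z_T$ is at most $W(z_T)+\theta$. Hence

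$$U(\omega_\theta)\le O(T)+D\sum_{i:\,r_i>\theta}\nu_i(T)+\mathbb E\,W(z_T)+\theta .$$

Subtract (6), and use $\nu_i(T)\le\nu_i$ and $r_i\le D$ in the nonzero terms.

*Proof of (2).* Let $O$ be the expected cost of ordinary actions over the whole tour. No detour occurs before the first entry into an AMEC, so

$$U([k])\le O+\max_iG_i .$$

At the end of the tour, $W$ equals the price of the current AMEC. Thus (6) gives

$$W^*\ge O+\sum_i\nu_ir_i+\min_iG_i .$$

Subtracting proves (2). Since $\max_iG_i\le R\min_iG_i$, the same two inequalities give $U([k])\le RW^*$. ∎

### B.4 Hard Instance Proofs

**Proof of Proposition 4.5.** All transition probabilities are valid because $D\ge n^3R$.

For $j\ge1$, the hub $h_j$ lies in no EC, since its only action can lead irreversibly to $h_{j-1}$. The state $u_j$ lies in no EC, since its only action can lead to $h_j$. The state $e_j$ lies in no EC, since it is entered only from $h_j$. Consequently no EC uses *leave*. Every EC consists of accepting states, which proves (a).

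Apart from the sink, the AMECs are the individual gates in the split instance and the unions of the gates of each level in the merged instance. An AMEC at level $j$ has gain $c_j$ and price $\lambda+\Lambda_j$, so the price spread is $\Lambda$. For distinct states $s,s'$ in it, the largest one-step probability of reaching $s'$ from $s$ is exactly $c_j/D$. Every step costs $c_j$, so the diameter is $D$.

In the split instance every EC is an AMEC. Hence $V_\pi\ge U(\omega)$, where $\omega$ is the set of recurrent classes of $\pi$. Conversely, if $U(\omega)$ is finite then $\omega$ contains the sink, because the path $h_m,\dots,h_0$ has positive probability under every policy. The sink can be reached almost surely from every state, so by (F2) a stationary policy attains $U(\omega)$. This proves (b).

A recurrent gate state plays only *wait* or *move*. Each of these reaches the other state of its gate with positive probability, so that state is recurrent too. This proves (c).

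For (d), only the bound on transient cost needs an argument. Fix a deterministic stationary policy. From any state of level $j$, there is a path of length at most 6 to $h_{j-1}$ or to a recurrent state:

- From $h_j$, from $u_j$, or from a gate state playing *leave*, three steps suffice.
- A state playing *move* reaches every gate state of its level in one step. Either one of these plays *leave*, or they form a closed set and one is recurrent.
- A state playing *wait* reaches its partner in one step. If the partner also waits, both are recurrent.
- An edge state reaches a gate state in one step.

If $\beta$ is the least positive transition probability, it follows that $\mathbb E\kappa\le6m\beta^{-6m}$. This is polynomial because $m$ is fixed. ∎

**Proof of Proposition 4.6.** Fix $I\subseteq[n]$ with $|I|=q$. Consider the policy of the relaxation that commits at the sink and at every $v_j^-$ with $v\in I$, and plays *leave* at every other gate state. Its cost does not depend on the choices made at edge states.

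If $I$ is independent, a stationary policy has the same value. It waits in the gates of $I$, leaves all other gates, and picks a vertex outside $I$ at every edge state. It therefore suffices to bound the relaxed cost by $y(q)$.

Let $\lambda+Y_j$ and $\lambda+Z_j$ be the expected remaining costs from $h_j$ and $u_j$. They are finite, and $Y_0=0$. First-step analysis gives

$$QY_j=Qc_j+n^2|E|(2c_j+Y_j)+mY_{j-1}+xZ_j,$$

$$(q+1)Z_j=bD+Y_j+q\Lambda_j+(n-q)c_j .$$

Put $\Delta_j=\Lambda_j-Y_j$, so that $\Delta_0=0$. The two equations imply

$$(m+x)Y_j\le3RQ+mY_{j-1}+xZ_j,\qquad Z_j\le\Lambda_j+\frac{bD-\Delta_j}{q+1}+nR .$$

Substitute the second inequality into the first. Using $m(\Lambda_j-\Lambda_{j-1})=xD$ and $3RQ/x+nR\le D/n^2$, we obtain

$$\Big(m+x-\frac x{q+1}\Big)\Delta_j\ge m\Delta_{j-1}+xD',\qquad D'=D\Big(1-\frac b{q+1}-\frac1{n^2}\Big).$$

Here $D'\ge0$, because $1-b/(q+1)\ge1/(n+1)\ge1/n^2$. By induction every $\Delta_j$ is nonnegative, so $(m+x)\Delta_j\ge m\Delta_{j-1}+xD'$. Iterating gives

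$$\Delta_m\ge\Big(1-\Big(\frac m{m+x}\Big)^m\Big)D'=\mu D' .$$

The cost from $h_m$ is $\lambda+\Lambda-\Delta_m\le\lambda R-\mu D'=y(q)$. ∎

**Proof of Proposition 4.7.** Write $I_j=I_j(\pi)$ and $\delta=\Lambda/n^2$. We construct a function $f$ with two properties:

- **(A)** $f\le\Lambda_j$ on the recurrent states of level $j$, counting the sink as level 0.
- **(B)** For every transient state $s$ and every action $a$, the *drop* $f(s)-\sum_{s'}P(s,a,s')f(s')$ is at most $(1+n^{-2})\,\mathcal C(s,a)$.

On level $j$, put $f(s)=\Lambda_j-\delta+B(s)$. The bonus $B\ge0$ is zero at the sink, at all hubs, and wherever it is not specified below. A state with zero bonus that is not a hub has all its successors in its own level, so its drop is nonpositive. It remains to check hubs and states with positive bonus. By hypothesis, each level falls into one of two cases.

*Case 1: $I_j$ contains an edge.* Fix one such edge $e$. Give bonus $\delta$ to $e_j$ and to each $v_j^+$ with $v\in e$. These gate states are recurrent and have $f=\Lambda_j$, so (A) holds. Every action at $e_j$ has drop zero. The drop at $h_j$ is

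$$\frac{m(\Lambda_j-\Lambda_{j-1})-n^2\delta}{Q}=0 .$$

*Case 2: $I_j$ is independent and $|I_j|\le b-1$.* Give bonus $D$ to $u_j$ and to each $v_j^-$ with $v\notin I_j$. These states are transient, so (A) holds. The drops are as follows.

- At $h_j$, the drop is $(\Lambda-xD)/Q=0$.
- At $u_j$, the bonus is lost only on moving to $h_j$ or to a gate of $I_j$. The drop is $D(|I_j|+1)c_j/(bD)\le c_j$.
- At $v_j^-$ with $v\notin I_j$, *leave* has drop zero. The other actions change the state with probability at most $(1+n^{-2})c_j/D$, and each change lowers $f$ by at most $D$. Their drop is at most $(1+n^{-2})c_j$.

This proves (A) and (B). The chain is finite, so $\mathbb E\kappa<\infty$. Summing (B) up to time $\kappa$ gives

$$\Lambda-\delta=f(h_m)\le(1+n^{-2})\,\mathbb E\sum_{t<\kappa}\mathcal C(s_t,a_t)+\mathbb E f(s_\kappa).$$

If $s_\kappa$ is at level $j$, the run has average cost $c_j$. By (A), $f(s_\kappa)\le\Lambda_j=\lambda c_j-\lambda$, and $\Lambda_j\ge0$. The right side is therefore at most $(1+n^{-2})(V_\pi-\lambda)$. Hence

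$$V_\pi\ge\lambda+\Lambda\,\frac{1-n^{-2}}{1+n^{-2}}\ge\lambda R-\frac{2\Lambda}{n^2}. \qquad ∎$$
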